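# Universal approximation of operators by a diffusion equation with a single leaky-ReLU-type neuron and one scalar weight function

Claude

*Autonomous unpublished manuscript*

## Abstract

Honda's continuous neural network is a nonlinear diffusion equation with a trainable integral kernel and a trainable output layer. We remove the output layer and restrict the kernel to the form $a(t)\chi_\omega(x)c(y)$, with $\omega$ and $c$ fixed. What remains is one neuron with one scalar weight function.

Suppose that the activation $\phi$ is Lipschitz and non-affine, that $\liminf_{|z|\to\infty}\phi(z)/z>0$, and that $\omega$ is at positive distance from the support of $c$. We prove that the flow maps, at any prescribed time, approximate every continuous operator uniformly on compact subsets of $L_2$ if and only if $\chi_\omega$ and $c$ are cyclic for the Dirichlet Laplacian and $c$ is not orthogonal to the rest state. We also treat every non-affine Lipschitz activation, by adding a bias and either an outer weight or, for finite-dimensional inputs, an output layer. The operator approximation property fails without diffusion, and it fails when $c=\chi_\omega$.

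**Mathematics Subject Classification:** 35Q93; 93B05; 68T07

**Keywords:** Universal approximation; Neural operator; Ensemble controllability; Heat equation; Output feedback

## 1 Introduction

A deep neural network can be viewed as a controlled differential equation. Universal approximation then becomes a question of ensemble controllability: one control must steer a continuum of initial states close to their targets. When the equation contains diffusion, the drift damps the differences between inputs. A similar effect is known as over-smoothing in graph neural networks [20].

Honda [16] studied the network

$$u_t-\nu u_{xx}=\phi\Big(\int_0^1 w_1(t,x,y)u(t,y)\,dy\Big).$$

His main theorem states that, with a linear output layer, it approximates continuous scalar functions of finitely many variables. In his construction, the kernel encodes a wide shallow network in the last time step, and diffusion is an effect to be compensated. Two questions remain.

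(i) Can the flow itself approximate arbitrary maps between functions?

(ii) Does diffusion contribute anything to the expressive power?

We answer both affirmatively, for a very small version of the model. For example, let $\phi$ be a leaky ReLU, let $r\in(0,1/2)$ be irrational, and consider

$$u_t-\nu u_{xx}=\chi_{(0,r)}(x)\,\phi\Big(a(t)\int_{1-r}^1u(t,y)\,dy\Big),\qquad u(t,0)=u(t,1)=1. \tag{1.1}$$

This describes a rod with a thermometer at one end and a heat source at the other. For all $\nu,T>0$, the choice of $a(t)$ alone makes $u(0)\mapsto u(T)$ approximate any continuous map from a compact subset of $L_2(0,1)$ into $L_2(0,1)$. With $\nu=0$, the same network cannot change the state outside $(0,r)$. Thus diffusion replaces both the width of the network and its trainable connections.

The proof rests on one observation. The response of the thermometer to the source is analytic for positive times, but vanishes to infinite order at time zero. Consequently, a short burst of large impulses has a negligible effect on itself. Such a burst can also place prescribed affine functionals of the input at the thermometer at finitely many later times, while leaving almost no trace in the final state.

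Sections 2 and 3 fix the notation and the model. Section 4 states the results, and Sect. 5 relates them to earlier work. Section 6 contains the lemmas used in Sect. 7 to prove the operator approximation theorems. Section 8 treats the output layer and the obstructions, and Sect. 9 concludes.

## 2 Notations

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected. We write $H=L_2(\Omega)$ for the real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The continuous affine functionals on $H$ form the Hilbert space $\widehat H\cong\mathbb R\times H$.

For $\nu>0$, let $A=-\nu\Delta$ with the Dirichlet condition. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\eta_n$. The orthogonal projection onto the first $N$ eigenfunctions is $\Pi_N$. The operators $e^{-tA}$ are injective and depend analytically on $t>0$. Both $\Pi_N$ as $N\to\infty$ and $e^{-tA}$ as $t\to0$ tend to the identity uniformly on compact sets.

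We call $g\in H$ *cyclic* if $\{e^{-tA}g:t>0\}$ spans a dense subspace of $H$. By analyticity, $t$ may be restricted to any open interval in $(0,\infty)$. It is classical that $g$ is cyclic if and only if all eigenvalues are simple and $(g,\eta_n)\ne0$ for every $n$ (see [12]).

## 3 Formulation: a network with one neuron

Throughout, $\phi:\mathbb R\to\mathbb R$ is Lipschitz with constant $\Lambda$ and is not affine. Equivalently, it is Lipschitz and non-polynomial, as in [16].

Fix an *actuator* $\omega\subset\Omega$ of positive measure and a *sensor* $c\in H$, and put $b=\chi_\omega$. We study

$$u_t-\nu\Delta u=\phi\big(\chi_\omega(x)\,[\,a(t)(c,u)+\theta(t)\,]\big),\qquad u|_{\partial\Omega}=1,\qquad u(0)=u_0. \tag{3.1}$$

When $\theta=0$ and $\Omega=(0,1)$, this is exactly Honda's equation with $w_1(t,x,y)=a(t)\chi_\omega(x)c(y)$.

Define the rest state $\bar u=1+\phi(0)A^{-1}1$, and set

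$$v=u-\bar u,\qquad \varphi=\phi-\phi(0),\qquad \bar c=(c,\bar u),\qquad Y(v)=\bar c+(c,v).$$

Then (3.1) becomes

$$v'+Av=\varphi\big(a(t)Y(v)+\theta(t)\big)\,b. \tag{3.2}$$

For $a,\theta\in L_1(0,T)$, Picard iteration gives a unique mild solution in $C([0,T];H)$. By Gronwall's inequality, the *flow map* $v(0)\mapsto v(T)$ is globally Lipschitz. It also depends continuously on $(a,\theta)\in L_1\times L_1$, uniformly on bounded sets. Hence integrable weights can always be replaced by weights in $C_0^\infty(0,T)$ in our approximation statements.

We use the free sensor reading and the impulse response,

$$y_t=Y\circ e^{-tA}\in\widehat H,\qquad h(t)=(c,e^{-tA}b).$$

If $v'+Av=g(t)b$ and $v(0)=v_0$, then

$$Y(v(t))=y_t(v_0)+\int_0^th(t-s)g(s)\,ds. \tag{3.3}$$

## 4 Main results

A family of networks is *universal at time $T$* if, for every compact $K\subset H$, every continuous $G:K\to H$ and every $\varepsilon>0$, some member of the family satisfies

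$$\sup_{u_0\in K}\|u(T;u_0)-G(u_0)\|<\varepsilon .$$

We use the separation condition

$$\varrho:=\operatorname{dist}(\omega,\operatorname{supp}c)>0. \tag{4.1}$$

**Theorem 1.** *Let $\nu,T>0$. Assume (4.1) and*

$$\liminf_{|z|\to\infty}\frac{\phi(z)}{z}>0. \tag{4.2}$$

*Then the networks (3.1) with $\theta=0$ and $a\in C_0^\infty(0,T)$ are universal at time $T$ if and only if $\chi_\omega$ and $c$ are cyclic and $(c,\bar u)\neq0$.*

*Remark 1.* On $\Omega=(0,1)$, we have

$$\int_p^q\sin n\pi x\,dx=\frac{2}{n\pi}\sin\frac{n\pi(p+q)}2\,\sin\frac{n\pi(q-p)}2 .$$

Thus $\chi_{(p,q)}$ is cyclic exactly when $p+q$ and $q-p$ are irrational, and Theorem 1 applies to (1.1). For $d\ge2$, generic smooth domains have simple spectrum [23]. On such a domain, the mean value formula for eigenfunctions shows that almost every interior ball has a cyclic indicator function.

Some growth assumption is necessary in Theorem 1. If $\phi$ is bounded below or above, the comparison principle bounds $u(T;u_0)$ on one side, whatever the kernel. The customary outer weight removes this restriction.

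**Theorem 2.** *Let $\nu,T>0$ and assume (4.1). For every non-affine Lipschitz $\phi$, the networks*

$$u_t-\nu\Delta u=\gamma(t)\,\chi_\omega(x)\,\phi\big(a(t)(c,u)+\theta(t)\big),\qquad u|_{\partial\Omega}=1,$$

*with scalar step functions $\gamma,a,\theta$, are universal at time $T$ if and only if $\chi_\omega$ and $c$ are cyclic.*

We can also keep Honda's output layer and finite-dimensional inputs. Then neither (4.1) nor (4.2) is needed.

**Theorem 3.** *Let $\nu,T>0$ and let $c$ be cyclic. Let $K$ be a compact subset of a finite-dimensional subspace $V\subset H$, let $F\in C(K)$, and let $\varepsilon>0$. For every non-affine Lipschitz $\phi$, there are $a,\theta\in C_0^\infty(0,T)$ and $w_0\in H$ such that the solution of (3.1) satisfies*

$$\sup_{u_0\in K}\big|(w_0,u(T;u_0))-F(u_0)\big|<\varepsilon .$$

*If $\phi$ is real-analytic, $\phi'(0)\ne0$ and $(c,\bar u)\ne0$, one can take $\theta=0$.*

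At $\nu=0$ we have $u(T)-u_0\in\operatorname{Span}\{1,\chi_\omega\}$, so Theorem 1 fails. The next statement quantifies this failure. It also shows that (4.1) cannot simply be omitted.

**Proposition 1.**

(i) *Assume (4.1), $\phi(0)=0$ and $\theta=0$. Fix $T$, $u_0$ and $\varepsilon>0$. If weights $a_\nu$ achieve $|(c,u(T)-u_0)|\ge\varepsilon$ for all small $\nu$, then*

$$\liminf_{\nu\to0}\ \nu\log\|a_\nu\|_{L_1(0,T)}\ge\frac{\varrho^2}{4T}.$$

(ii) *If $c=\chi_\omega$, the networks (3.1) are not universal at any time, even with a bias.*

## 5 Comparison with existing works

Operator approximation by neural networks goes back to Chen and Chen [7], whose networks have unbounded width. Lanthaler, Li and Stuart [17] showed that a spatial average suffices as the only nonlocal operation, provided that the number of channels may grow. Chen, He and Tai [6] proved universality of continuous-depth flows between infinite-dimensional spaces, using trainable linear operators together with input and output maps. In Theorem 1, all spatial structure is fixed independently of the target and the accuracy, and there is no input or output map.

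In finite dimensions, Cuchiero, Larsson and Teichmann [8] interpolated finite data sets with five scalar controls. Ensemble control and approximation by flows were developed further by Agrachev and Sarychev [1], Ruiz-Balet and Zuazua [21], and Gugat [14]. Duan and Cai [10] and Cai and Tai [5] showed that full affine control and one suitable nonlinearity give universality. The last step of our proof follows that principle. Our main task is to produce the affine maps from one scalar control, in the presence of an unbounded and irreversible drift.

The idea of reusing one neuron in time is due to Appeltant et al. [2]. Stelzer et al. [22] extended it to deep networks, using $2N-1$ separately modulated delay loops for fully connected layers of width $N$. Magen, Joshi and Vardi [19] simulate networks with one autoregressive neuron whose input dimension grows with the simulated network. Our neuron has a single scalar input and a single feedback path.

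For parabolic equations, Fernández-Cara, Lü and Zuazua [13] treated nonlocal terms with additive controls, and Duca, Pozzoli and Urbani [11] obtained small-time controllability with several multiplicative controls. In both works the control depends on the initial state. For linear $\phi$, our equation is a system with time-varying static output feedback, as in Brockett's stabilization problem [4] and the finite-dimensional nullification theorem of Artstein and Weiss [3]. The proof of Theorem 3 borrows the idea of the observation space from Hermann and Krener [15].

To our knowledge, the following points are new.

(i) A fixed parabolic equation with one scalar control can be approximately ensemble controllable, uniformly on all compact subsets of its state space and in arbitrarily short time.

(ii) Under (4.1) and (4.2), the sensors and actuators with this property are characterized exactly.

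## 6 Preliminary results

We first recall the theorem of Leshno, Lin, Pinkus and Schocken [18].

**Lemma 1.** *If $\varphi\in C(\mathbb R)$ is not a polynomial, then the functions $\varphi\circ\ell$, with $\ell:\mathbb R^N\to\mathbb R$ affine, span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R^N$.*

Under (4.1), the Davies–Gaffney estimate [9] gives

$$|h(t)|\le\|b\|\,\|c\|\,e^{-\varrho^2/(4\nu t)}\qquad(t>0). \tag{6.1}$$

**Lemma 2.** *Let $c$ be cyclic and $\bar c\neq0$. Then $h\not\equiv0$, and $\{y_t:t\in U\}$ spans a dense subspace of $\widehat H$ for every open interval $U\subset(0,\infty)$.*

*Proof.* The first claim holds because $b\ne0$. If $(\xi_0,\xi)\in\mathbb R\times H$ is orthogonal to these $y_t$, then $\bar c\,\xi_0+(\xi,e^{-tA}c)=0$ on $U$, and hence for all $t>0$. Letting $t\to\infty$ gives $\xi_0=0$. Cyclicity then gives $\xi=0$. ∎

**Lemma 3.** *Let $\tau_1,\dots,\tau_n\in(0,t)$ be distinct. Suppose that*

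$$\beta\bar u+\sum_{j=1}^nP_j(A)e^{-\tau_jA}b+e^{-tA}g=0,$$

*where $\beta\in\mathbb R$, $g\in H$ and the $P_j$ are polynomials. Then $\beta$, $g$ and all $P_j$ vanish.*

*Proof.* An indicator function in $H_0^1(\Omega)$ has zero gradient, so it vanishes by Poincaré's inequality. Thus neither $b$ nor $\bar u$ belongs to $H_0^1(\Omega)$. All terms of the identity after the first belong to this space, so $\beta=0$.

If some $P_j$ is nonzero, take the one with the smallest $\tau_j$. Comparing Fourier coefficients shows that $\big(e^{\epsilon\lambda_k}P_j(\lambda_k)(b,\eta_k)\big)_k$ is square summable for some $\epsilon>0$. Then $b\in D(A)\subset H_0^1(\Omega)$, a contradiction. Finally, $g=0$ by injectivity. ∎

The next lemma is the central one.

**Lemma 4.** *Assume (4.1), let $c$ be cyclic, and let $\bar c\ne0$. Let $0<s<t_1<\dots<t_m<T$ and $B(r)=e^{-(T-r)A}b$. For $0<r<t_1$, define*

$$\Gamma(r)=\big(B(r)\otimes y_r,\ h(t_1-r)y_r,\ \dots,\ h(t_m-r)y_r\big)\in(H\otimes\widehat H)\times\widehat H^m,$$

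*where $\otimes$ is the Hilbert tensor product. Then the closed span of $\{\Gamma^{(k)}(s):k\ge0\}$ contains $\{0\}\times\widehat H^m$.*

*Proof.* Let $(\Xi,\xi_1,\dots,\xi_m)$ be orthogonal to every $\Gamma^{(k)}(s)$. It suffices to prove that all $\xi_j$ vanish. The functions

$$g_0(r)=\langle\Xi,B(r)\otimes y_r\rangle,\qquad g_j(r)=\langle\xi_j,y_r\rangle$$

are analytic on $(0,T)$. Put $t_{m+1}=T$ and

$$\Phi_j(r)=g_0(r)+\sum_{l=j}^mh(t_l-r)g_l(r)\qquad(1\le j\le m+1).$$

Each $\Phi_j$ is analytic on $(0,t_j)$. All derivatives of $\Phi_1$ vanish at $s$, so $\Phi_1=0$.

Suppose that $j\le m$ and $\Phi_j=0$. On $(0,t_j)$ we then have

$$\Phi_{j+1}(r)=-h(t_j-r)g_j(r).$$

By (6.1), the right side vanishes to infinite order as $r\uparrow t_j$. The left side is analytic at $t_j$. Hence $\Phi_{j+1}=0$ on $(0,t_{j+1})$. Since $h$ is analytic and not identically zero, $g_j=0$ on $(0,t_j)$, and Lemma 2 gives $\xi_j=0$. Induction on $j$ completes the proof. ∎

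For the rest of this section, assume (4.1) and $\theta=0$. Let $\mathcal S_T$ be the set of continuous maps $H\to H$ that, on every compact set, are uniform limits of time-$T$ flow maps of (3.2). Put $\mathcal S=\bigcap_{T>0}\mathcal S_T$. These sets are closed under uniform convergence on compact sets. Moreover,

$$e^{-TA}\in\mathcal S_T,\qquad \mathcal S_{T_2}\circ\mathcal S_{T_1}\subset\mathcal S_{T_1+T_2}. \tag{6.2}$$

To approximate $G_2\circ G_1$ on $K$, first approximate $G_2$ on $G_1(K)$ by a flow map. That map is Lipschitz, so it then suffices to approximate $G_1$ closely enough on $K$. In particular, $\mathcal S$ is closed under composition.

For $f\in C(\mathbb R)$, define the *impulse* $J_fv=v+f(Y(v))b$. We call $f$ *admissible* if $e^{-tA}J_f\in\mathcal S_t$ for all $t>0$. Locally uniform limits of admissible functions are admissible.

**Lemma 5.** *Let $f_n(t,y)$ vanish for $t>\delta_n$, where $\delta_n\to0$. Suppose that $|f_n(t,0)|$ and the Lipschitz constant of $f_n(t,\cdot)$ are at most $\Lambda_n(t)$, with $\sup_n\|\Lambda_n\|_{L_1}<\infty$. Suppose also that $\int f_n(t,\cdot)\,dt\to f$ locally uniformly. Then, for each $t>0$, the solutions of $v_n'+Av_n=f_n(t,Y(v_n))b$, $v_n(0)=v_0$, satisfy $v_n(t)\to e^{-tA}J_fv_0$ uniformly for $v_0$ in compact sets.*

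*Proof.* By Gronwall's inequality, the solutions are uniformly bounded, and the sources $g_n(s)=f_n(s,Y(v_n(s)))$ are bounded in $L_1$. Since $h(s)\to0$ as $s\to0$, (3.3) gives

$$\sup_{s\le\delta_n}|Y(v_n(s))-Y(v_0)|\to0.$$

Therefore $\int g_n\to f(Y(v_0))$, and Duhamel's formula gives the claim. All these limits are uniform on compact sets. ∎

**Lemma 6.** *Assume (4.2). There are $\alpha_+,\alpha_->0$ such that, with*

$$\psi(z)=\alpha_+z\quad(z\ge0),\qquad\psi(z)=\alpha_-z\quad(z\le0),$$

*the functions $y\mapsto\psi(\kappa y)$ and $y\mapsto(\alpha_+-\alpha_-)|\kappa y|$ are admissible for every $\kappa\in\mathbb R$.*

*Proof.* Let $a_n(t)=\kappa/(nt)$ on $[e^{-2n}/n,\,e^{-n}/n]$, and let $a_n=0$ elsewhere. Then $\|a_n\|_{L_1}=|\kappa|$ and

$$\int\varphi(a_n(t)y)\,dt=\psi_n(\kappa y),\qquad \psi_n(z)=\frac1n\int_{e^n}^{e^{2n}}\varphi(rz)\frac{dr}{r^2}.$$

For $z>0$, a change of variable and the bound $|\varphi(r)|\le\Lambda|r|$ give

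$$|\psi_n(\pm z)-z\psi_n(\pm1)|\le 2\Lambda z|\log z|/n .$$

The numbers $\pm\psi_n(\pm1)$ are bounded, and their lower limits are positive by (4.2). Along a subsequence they converge to limits $\alpha_\pm>0$, and then $\psi_n\to\psi$ locally uniformly. Lemma 5 proves the first claim.

For the second, follow $a_n$ immediately by a translate of $-a_n$, and use $\psi(z)+\psi(-z)=(\alpha_+-\alpha_-)|z|$. ∎

Now apply impulses with admissible functions $f_0,\dots,f_p$ at times $0<s_0<\dots<s_p<T$, with free diffusion in between. By (6.2), the resulting map belongs to $\mathcal S_T$. It is given by

$$v\mapsto e^{-TA}v+\sum_iq_i\,e^{-(T-s_i)A}b,\qquad q_i=f_i\Big(y_{s_i}(v)+\sum_{j<i}h(s_i-s_j)q_j\Big). \tag{6.3}$$

**Lemma 7.** *Fix $s>0$ and integers $p,N\ge0$, and let $s_i=s+i\delta$ for $0\le i\le p$. Suppose that $f_i(0)=0$ and that $f_i$ has Lipschitz constant $O(\delta^{-N})$. Then, as $\delta\to0$,*

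$$q_i=f_i(y_{s_i}(v))+o(1)$$

*uniformly for bounded $v$.*

*Proof.* By (6.1), $h(s_i-s_j)=O(\delta^{2N+1})$ for $j<i$. Induction in (6.3) gives $q_i=O(\delta^{-N})$. The error is therefore $O(\delta^{-N}\delta^{2N+1}\delta^{-N})=O(\delta)$. ∎

## 7 Proofs of Theorems 1 and 2

In Lemmas 8 and 9, we assume (4.1) and (4.2), that $b$ and $c$ are cyclic, and that $\bar c\ne0$.

**Lemma 8.** *Let $K\subset H$ be compact and $0<s<T$. Suppose that $\alpha_+=\alpha_-$, or that $y_s$ has one strict sign on $K$. Then every continuous affine map $L:H\to H$ is a uniform limit on $K$ of elements of $\mathcal S_T$.*

*Proof.* We first approximate the maps

$$v\mapsto e^{-TA}v+\sum_{j=1}^m\psi(\ell_j(v))B(t_j),\qquad \ell_j\in\widehat H,\quad t_j\in(s,T). \tag{7.1}$$

By continuity of $B$, we may assume $t_1<\dots<t_m$.

Let $0<\varepsilon<1$. By Lemma 4, a linear combination of $\Gamma(s),\dots,\Gamma^{(p)}(s)$, for some $p$, lies at distance less than $\varepsilon$ from $(0,\ell_1/\varepsilon,\dots,\ell_m/\varepsilon)$. Replace the derivatives by forward difference quotients with step $\delta$. With $s_i=s+i\delta$, this gives numbers $k_i=O(\delta^{-p})$ such that, for all small $\delta$,

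$$\Big\|\sum_{i=0}^pk_i\Gamma(s_i)-(0,\ell_1/\varepsilon,\dots,\ell_m/\varepsilon)\Big\|<\varepsilon. \tag{7.2}$$

For small $\delta$, our hypothesis allows us to choose $\kappa_i\in\{k_i/\alpha_+,\,k_i/\alpha_-\}$ so that $\psi(\kappa_iy_{s_i})=k_iy_{s_i}$ on $K$. Apply the impulses $\psi(\kappa_i\,\cdot)$ at the times $s_i$. Lemma 7 gives $q_i=k_iy_{s_i}(v)+o(1)$. By (7.2), we can therefore fix $\delta$ so that $s_p<t_1$ and, on $K$,

$$\sum_iq_iB(s_i)=O(\varepsilon),\qquad \sum_ih(t_j-s_i)q_i=\frac{\ell_j(v)}\varepsilon+O(\varepsilon). \tag{7.3}$$

The constants here depend only on $K$.

Next apply the weak impulse $\psi(\varepsilon\,\cdot)$ at each $t_j$. By (6.3), (7.3) and induction on $j$, its amplitude is

$$\tilde q_j=\psi\Big(\varepsilon y_{t_j}(v)+\ell_j(v)+O(\varepsilon^2)+\varepsilon\sum_{l<j}h(t_j-t_l)\tilde q_l\Big)=\psi(\ell_j(v))+O(\varepsilon).$$

The final state thus differs from (7.1) by $O(\varepsilon)$, with a constant independent of $\varepsilon$.

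For $\ell\in\widehat H$ and $M>\max_K|\ell|$, we have on $K$

$$\ell=\psi\big((\ell+M)/\alpha_+\big)+\psi(-M/\alpha_-).$$

Hence every map $e^{-TA}v+\sum_j\ell_j(v)B(t_j)$ can be approximated on $K$. Because $b$ is cyclic, the vectors $B(t)$ with $s<t<T$ span a dense subspace. We can therefore approximate

$$v\mapsto e^{-TA}v+\Pi_N(Lv-e^{-TA}v).$$

As $N\to\infty$, this map converges to $L$ uniformly on $K$. ∎

**Lemma 9.** *Every continuous affine map $L:H\to H$ belongs to $\mathcal S$.*

*Proof.* Fix $T>0$ and a compact set $K$. By Lemma 8, we may assume $\alpha_+\ne\alpha_-$. We construct a preliminary map that fixes the sign of the sensor reading and that a linear map approximately undoes.

Choose $0<s<t<T$ with $h(t-s)\ne0$. For each $v$, the function $r\mapsto y_r(v)$ is analytic and tends to $\bar c\ne0$ at infinity. So its derivatives of order $k\ge0$ do not all vanish at $s$. By compactness, there are $p$ and $\mu>0$ such that

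$$\max_{0\le k\le p}\big|\partial_r^ky_r(v)|_{r=s}\big|\ge2\mu\qquad(v\in K).$$

The forward difference quotients converge uniformly on $K$. With $s_i=s+i\delta$ and $\delta$ small, it follows that

$$\sum_{i=0}^p|y_{s_i}(v)|\ge2^{-p}\mu\,\delta^p\qquad(v\in K). \tag{7.4}$$

At each $s_i$, apply the impulse with $f_i(y)=(\alpha_+-\alpha_-)\delta^{-p-1}|y|$. Let $R\in\mathcal S_t$ be the resulting map at time $t$. Lemma 7 gives

$$Y(Rv)=(\alpha_+-\alpha_-)\,\delta^{-p-1}\sum_ih(t-s_i)|y_{s_i}(v)|+O(1).$$

Since $h(t-s_i)\to h(t-s)\ne0$, (7.4) shows that $Y$ has one strict sign on $R(K)$ for small $\delta$. Fix such a $\delta$. Then $y_{s'}$ also has one strict sign on $R(K)$ for small $s'>0$.

By Lemma 3, the linear map

$$w\mapsto\Big(e^{-tA}w,\ \big((w,e^{-(t-s_i)A}b)\big)_{i=0}^p\Big)\in H\times\mathbb R^{p+1}$$

has injective adjoint, and hence dense range. Choose $w_n$ whose image is close to $(\eta_n,0)$. The amplitudes $q_i$ are bounded on $K$, so (6.3) shows that $(w_n,Rv)$ is uniformly close to $(\eta_n,v)$ there. Put $Dz=\sum_{n\le N}(w_n,z)\eta_n$. By choosing first $N$ and then the $w_n$, we make $D\circ R$ arbitrarily close to the identity on $K$.

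Lemma 8 provides $S\in\mathcal S_{T-t}$ arbitrarily close to $L\circ D$ on $R(K)$. Then $S\circ R\in\mathcal S_T$ approximates $L$ on $K$. ∎

*Proof of Theorem 1.* Translation by $\bar u$ does not affect universality, so we work with (3.2).

*Sufficiency.* We first show that, for $\ell\in\widehat H$ and $g\in H$, the map

$$E_{\ell,g}(v)=v+\varphi(\ell(v))g$$

belongs to $\mathcal S$. Let $S_\delta$ be the time-$\delta$ flow map with $a\equiv1$. Define the affine maps

$$L_1v=\Pi_Nv+\frac{\ell(v)-Y(\Pi_Nv)}{(c,\eta_{N+1})}\,\eta_{N+1},\qquad L_2z=\Pi_Nz+\frac{(z,\eta_{N+2})}{\delta\,(b,\eta_{N+2})}\,g .$$

We have $Y(L_1v)=\ell(v)$ and $(L_1v,\eta_{N+2})=0$. Duhamel's formula gives

$$\frac{(S_\delta L_1v,\eta_{N+2})}{\delta\,(b,\eta_{N+2})}=\frac1\delta\int_0^\delta e^{-\lambda_{N+2}(\delta-r)}\varphi\big(Y(S_rL_1v)\big)\,dr\longrightarrow\varphi(\ell(v))$$

as $\delta\to0$, uniformly on compact sets. By Lemma 9 and (6.2), $L_2S_\delta L_1\in\mathcal S_T$ whenever $\delta<T$. Letting $\delta\to0$ and then $N\to\infty$ proves that $E_{\ell,g}\in\mathcal S$.

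Now let $G:K\to H$ be continuous. It is uniformly approximated by $\Pi_MG$. By the Stone–Weierstrass theorem, each component of $\Pi_MG$ is uniformly approximated by a polynomial in finitely many coordinates $(v,\eta_n)$. Lemma 1 then shows that $G$ is a uniform limit on $K$ of maps

$$\mathcal N(v)=\sum_{i=1}^m\varphi(\ell_i(v))g_i,\qquad \ell_i=\ell_i\circ\Pi_N .$$

With $Lz=\sum_i(z,\eta_{N+i})g_i$, we have

$$\mathcal N=L\circ E_{\ell_m,\eta_{N+m}}\circ\dots\circ E_{\ell_1,\eta_{N+1}}\circ\Pi_N\in\mathcal S.$$

This proves universality. The weight can be taken in $C_0^\infty(0,T)$ by Sect. 3.

*Necessity.* If $b$ is not cyclic, some $g\ne0$ is orthogonal to every $e^{-tA}b$. Then $(g,v(T))$ does not depend on the weight.

If $c$ is not cyclic, some $g\ne0$ satisfies $(c,e^{-tA}g)=0$ for all $t$. Every flow map $S$ then satisfies $S(g)-S(0)=e^{-TA}g$.

If $\bar c=0$, every flow map fixes $0$. In each case, universality fails on a set with at most two points. ∎

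*Proof of Theorem 2.* Necessity follows from the first two arguments just given. For sufficiency, put $v=u-1$. By adding a multiple of $a$ to $\theta$, we may take $Y(v)=1+(c,v)$. Define $\mathcal S_T$ using the new networks. Property (6.2) is unchanged.

Choose $z_0$ at which $\phi'(z_0)$ exists and is nonzero. On two consecutive intervals of length $\delta$, use

$$(\gamma,a,\theta)=(M/\delta,\ \epsilon,\ z_0)\qquad\text{and}\qquad(\gamma,a,\theta)=(-M/\delta,\ 0,\ z_0).$$

Letting $\delta\to0$, Lemma 5 shows that $M[\phi(z_0+\epsilon y)-\phi(z_0)]$ is admissible. Take $M=\kappa/(\epsilon\phi'(z_0))$ and let $\epsilon\to0$. It follows that $y\mapsto\kappa y$ is admissible.

The proof of Lemma 8 now applies with $\alpha_+=\alpha_-=1$, so $\mathcal S$ contains every continuous affine map. The sufficiency proof of Theorem 1 then applies with $\phi$ in place of $\varphi$, and with $(\gamma,a,\theta)=(1,1,0)$ defining $S_\delta$. ∎

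## 8 Output layer and limitations of the model

### 8.1 Proof of Theorem 3

A bounded activation cannot produce the impulses of Sect. 6. We use short weak probes instead, and let the output layer amplify their responses.

**Step 1: reduction to an analytic activation.** It suffices to use the source $\sigma(aY(v))b$ on finitely many active intervals, with $a$ constant on each, and no source elsewhere. Here $\bar c\ne0$, and $\sigma$ is real-analytic, Lipschitz and non-affine, with $\sigma'(0)\ne0$.

Under the additional assumptions of Theorem 3, we simply take $\sigma=\varphi$ and $\theta=0$.

In general, the convolution of $\varphi$ with a Gaussian density is real-analytic and Lipschitz. It is non-affine because the Fourier transform of the Gaussian has no zeros. For a suitable mean of the Gaussian, we therefore obtain

$$\sigma(z)=\int_0^1\varphi(z+\Theta(r))\,dr,\qquad\sigma'(0)\ne0,$$

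where $\Theta$ is a $1$-periodic function with that Gaussian distribution. Use the bias $\Theta(nt)$ on the active intervals. For fixed $z$, the difference $\varphi(z+\Theta(nt))-\sigma(z)$ has mean zero over each period. Along the solutions with activation $\sigma$, its Duhamel integral thus tends to zero uniformly, by equicontinuity. Gronwall's inequality shows that the flow maps converge uniformly on $K$ as $n\to\infty$. Finally, adding a multiple of $a$ to the bias lets us assume $\bar c\ne0$.

Write $\sigma_p$ for the Taylor coefficients of $\sigma$ at $0$. Infinitely many are nonzero, because $\sigma$ is not a polynomial.

**Step 2: probes.** Let $\delta\to0$. All estimates below are uniform in $u_0\in K$.

A bounded family $z=z(\delta,u_0)\in H$ is *tame* if, for every $N$, it lies within $O(\delta^N)$ of a fixed finite-dimensional subspace $V_N$. A *probe* of order $k\ge1$ at time $t>0$ is an active interval $[t,t+\delta^k]$ on which $a$ is $0$ or a positive power of $\delta$. Its *response* is

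$$q=\int_t^{t+\delta^k}\sigma\big(aY(v(r))\big)\,dr .$$

We always use finitely many probes, at distinct times independent of $\delta$.

Start from a tame state $z$. At every fixed time $t'$ other than a probe time, the state is again tame. Indeed, one expands $e^{-(t'-r)A}b$ in Duhamel's formula to any finite order about each earlier probe time. If all probes have order at least $N$, the state differs from $e^{-t'A}z$ by $O(\delta^N)$. In particular, a probe of order $k$ at time $t$, preceded only by probes of order at least $k$, has response

$$q=\delta^k\sigma(ay_t(z))+O(\delta^{2k}). \tag{8.1}$$

A quantity is *computed to order $N$* if it equals $\sum_j\beta_j(\delta)q_j+O(\delta^N)$, where all probes have order at least $N$, and the $\beta_j$ are independent of $u_0$ and bounded by a power of $1/\delta$.

A *polynomial* on $H$ is a finite sum of products of elements of $\widehat H$. Let $\mathcal R$ be the set of polynomials $P$ with the following property: for every tame $z$, every $N$, every open interval $U\subset(0,\infty)$ and every $s\in U$, the quantity $P(e^{-sA}z)$ can be computed to order $N$ by probes in $U$. We need two facts.

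**(a)** *A polynomial that agrees on each finite-dimensional subspace with some element of $\mathcal R$ belongs to $\mathcal R$.*

This follows by using the subspace $e^{-sA}V_N$.

**(b)** *Let $P\in\mathcal R$ and $t\ge0$. Then $P(e^{-tA}z)$ can be computed to order $N$ in any open interval $U\subset(0,\infty)$, even if probes of order at least $N$ have already been placed before $U$.*

To see this, restrict $P\circ e^{-tA}$ to $V_N$. This gives a curve in a finite-dimensional space of polynomials, analytic for $t>0$ and continuous at $0$. Hence $P\circ e^{-tA}=\sum_i\beta_iP\circ e^{-s_iA}$ on $V_N$, for finitely many distinct $s_i\in U$. The same identity holds at $z$ up to $O(\delta^N)$.

Choose open intervals around the $s_i$ with disjoint closures in $U$, and let $r_i$ be their left endpoints. Treat them in chronological order, applying the definition of $\mathcal R$ with time origin $r_i$. This is legitimate because the actual state at $r_i$ is tame and equals $e^{-r_iA}z+O(\delta^N)$. Later probes do not affect earlier responses, so (b) follows.

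By (b), $\mathcal R$ is a linear space and is invariant under $P\mapsto P\circ e^{-tA}$.

**Step 3: $Y^p\in\mathcal R$ whenever $\sigma_p\ne0$.** We use induction on $p\ge0$. Place a probe at $s$ with $a=\delta^N$ and order $k=(p+1)N$. By (8.1),

$$\delta^{-k}q=\sum_{m\le p}\sigma_m\delta^{mN}y_s(z)^m+O(\delta^k).$$

The terms with $m<p$ can be computed to order $k$ by later probes in $U$, by the induction hypothesis and (b). Subtract them and divide by $\sigma_p\delta^{pN}$.

**Step 4: if $Q=P\circ e^{-\tau A}$ with $P\in\mathcal R$ and $\tau>0$, then $Y\,\partial_bQ\in\mathcal R$.** Here $\partial_b$ is the derivative in the direction $b$.

Fix $z,N,U,s$, and put $k=2N$. By the invariance of $\mathcal R$, we may decrease $\tau$ without changing $Q$, so that $s+\tau\in U$. First compute $P(e^{-(s+\tau)A}z)$ to order $2k$ by probes in $U$ before $s$. Then place a probe of order $k$ at $s$. The state at time $s+\tau$ is the tame family

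$$z'=e^{-(s+\tau)A}z+\delta^k\sigma(ay_s(z))\,e^{-\tau A}b+O(\delta^{2k}).$$

Using (b) with time origin $s+\tau$, compute $P(z')$ to order $2k$ by later probes in $U$. The difference of the two results, divided by $\delta^k$, computes

$$\sigma(ay_s(z))\,(\partial_bQ)(e^{-sA}z)$$

to order $k$. Taking $a=0$ shows that $\sigma_0\partial_bQ\in\mathcal R$. Now take $a=\delta^N$, and compute the term containing $\sigma_0$ to order $k$ by still later probes. Subtracting it and dividing by $\sigma_1\delta^N$ proves the claim.

**Step 5: $\mathcal R$ contains every polynomial.** Fix $p$ with $\sigma_p\ne0$. We show by induction on $m\le p$ that

$$\ell_1\cdots\ell_m\,y_t^{\,p-m}\in\mathcal R\qquad(\ell_i\in\widehat H,\ t>0). \tag{8.2}$$

The case $m=0$ follows from Step 3. Suppose that (8.2) holds for some $m<p$. For $t_i,t>0$, Step 4 applies to $Q=y_{t_1}\cdots y_{t_m}y_t^{\,p-m}$, with $\tau$ smaller than all these times. Since $\partial_by_t=h(t)$,

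$$Y\partial_bQ=\sum_{i=1}^mh(t_i)\,Y\prod_{l\ne i}y_{t_l}\cdot y_t^{\,p-m}+(p-m)h(t)\,Y\,y_{t_1}\cdots y_{t_m}\,y_t^{\,p-m-1}.$$

The sum over $i$ belongs to $\mathcal R$ by (8.2), and hence so does the last term. Choose $t$ with $h(t)\ne0$ and compose with the semigroup. We obtain

$$y_{t_0}y_{t_1}\cdots y_{t_m}\,y_t^{\,p-m-1}\in\mathcal R$$

for a nonempty open set of parameters in $(0,\infty)^{m+2}$. On any finite-dimensional subspace, the span of these polynomials contains those with arbitrary positive parameters, by analyticity. By Lemma 2, it contains every $\ell_0\cdots\ell_my_t^{\,p-m-1}$. Fact (a) completes the induction.

The case $m=p$ gives all polynomials of degree at most $p$, and $p$ can be arbitrarily large.

**Step 6: the output layer.** The input $z=u_0-\bar u$ lies in $V'=V+\mathbb R\bar u$, so it is tame. Put $s=T/2$. Since $e^{-sA}$ is injective, there is a polynomial $P$ with

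$$\sup_{u_0\in K}|P(e^{-sA}z)-F(u_0)|<\varepsilon/2 .$$

Compute $P(e^{-sA}z)$ to order $1$ by probes at times $t_1,\dots,t_n\in(0,T)$. Choose an integer $M$ such that the coefficients satisfy $\beta_j=O(\delta^{-M})$.

By Lemma 3, the vectors $A^ke^{-(T-t_i)A}b$, for $0\le k\le M$ and $1\le i\le n$, are linearly independent modulo the finite-dimensional space $\mathbb R\bar u+e^{-TA}V'$. Hence there are $w_1,\dots,w_n$, orthogonal to that space and independent of $\delta$, such that near each $t_i$

$$(w_j,e^{-(T-r)A}b)=\mathbf 1_{\{i=j\}}+O(|r-t_i|^{M+1}).$$

Duhamel's formula gives $(w_j,u(T))=q_j+O(\delta^{M+1})$. With $w_0=\sum_j\beta_jw_j$, we obtain

$$(w_0,u(T))=P(e^{-sA}z)+O(\delta).$$

Fix a small $\delta$, and then apply Step 1 and smooth the weights. This proves Theorem 3. ∎

### 8.2 Proof of Proposition 1

(i) Here $\bar u=1$. Put

$$E=\sup_{t\le T}|Y(v(t))-y_t(v_0)|,\qquad C=|\bar c|+\|c\|\,\|v_0\|,$$

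$$\mu=\Lambda\|a_\nu\|_{L_1}\|b\|\,\|c\|\,e^{-\varrho^2/(4\nu T)}.$$

Equations (3.3) and (6.1) give $E\le\mu(E+C)$. As $\nu\to0$, we have $y_T(v_0)\to(c,u_0)$, so $E\ge\varepsilon/2$ for small $\nu$. Therefore $\mu\ge\varepsilon/(\varepsilon+2C)$. Taking logarithms proves the claim.

(ii) Let $z$ be the difference between the solutions starting from $u_0+b$ and $u_0$. Since $\phi$ is Lipschitz, there is $k\in L_1(0,T)$ such that

$$z'+Az=k(t)(b,z)b,\qquad z(0)=b.$$

Let $z_N$ solve the same problem with $b$ replaced by $b_N=\Pi_Nb$. It stays in the finite-dimensional span of $b_N,-Ab_N,A^2b_N,\dots$. In the Gram–Schmidt basis of this sequence, $-A$ is tridiagonal with positive entries next to the diagonal. The feedback changes only the first diagonal entry.

The system therefore preserves the nonnegative orthant, so $(b_N,z_N(T))\ge0$. Gronwall's inequality gives $z_N\to z$, and hence $(b,z(T))\ge0$. Thus the map $G(u)=-u$ cannot be approximated on $\{u_0,u_0+b\}$. ∎

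## 9 Conclusion

Under the growth and separation conditions (4.1) and (4.2), we have characterized when one neuron with one scalar weight function makes a diffusion equation a universal approximator of operators. For arbitrary non-affine Lipschitz activations, one neuron still suffices in the settings of Theorems 2 and 3.

The approximation results are qualitative. We have no upper bound on the size of the weights, and we do not know whether the order $e^{C/(\nu T)}$ in Proposition 1 is attainable. It also remains open which sensors that touch or overlap the actuator give universality without an output layer.
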